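# A Short Proof and a Correction of the Example-Difficulty PAC-Bayes Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biggs and Guedj state a PAC-Bayes-kl bound for excess losses whose de-biasing term may depend on earlier examples. For a fixed reference predictor, we prove their bound, with its constant 2m, by a short elementary induction. A second short argument covers all non-random conditional means. In full generality the stated bound is false: we give a counterexample that defeats every constant multiple of m. For arbitrary de-biasing, the induction gives the bound with 2m⁶ in place of 2m, and the inverted excess-risk bound keeps the constant 2m up to an additive error of exp(−4√m).

## 1 INTRODUCTION AND OVERVIEW

A generalisation bound can often be tightened by comparing the learned predictor with a reference predictor that fails on the same examples. The difference of their losses is then usually zero, and a kl-type bound on its positive and negative parts gives a fast rate. Biggs and Guedj (2023) take this idea further by letting the reference be learned online.

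We look for the simplest proof of their main theorem. It turns out that *the theorem cannot be proved at its stated generality, because it is false*. We prove it unchanged wherever the conditional means are non-random, which the original argument implicitly requires, and we prove corrected forms in all other cases.

### 1.1 NOTATION

Let $S=Z_{1:m}$ be i.i.d. from $\mathcal D$, with $m\ge3$ as in the original proof. Fix a prior $\pi$ on $\mathcal W$, a level $\delta\in(0,1)$, a measurable loss $\ell(w,z)\in[0,1]$, and a measurable de-biasing function $\ell^\star(z_{1:i})\in[0,1]$. Write $\mathbb E_i$ for expectation over $Z_i$ with $Z_{1:i-1}$ and $w$ held fixed, and set

$$X_i(w)=\ell(w,Z_i)-\ell^\star(Z_{1:i}),\qquad U_i=\big((X_i)_+,\ (X_i)_-,\ 1-|X_i|\big),\qquad \mu_i=\mathbb E_iU_i .$$

Both $U_i$ and $\mu_i$ lie in the probability simplex $\Delta_3$, whose vertices we call $\mathbf e_1,\mathbf e_2,\mathbf e_3$. For a posterior $\rho$, define

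$$\widehat{\boldsymbol{\mathcal E}}(\rho)=\mathbb E_{W\sim\rho}\frac1m\sum_{i=1}^mU_i(W),\qquad \boldsymbol{\mathcal E}(\rho)=\mathbb E_{W\sim\rho}\frac1m\sum_{i=1}^m\mu_i(W).$$

We write $w$ in place of $\rho$ for a point mass. The generalised excess risk is $\mathcal E(\rho)=\alpha\cdot\boldsymbol{\mathcal E}(\rho)$, where $\alpha=(1,-1,0)$. Finally, let

$$\operatorname{kl}(u\|v)=\sum_ju_j\log\frac{u_j}{v_j},\qquad \phi(u,b)=\sup\{\alpha\cdot r:r\in\Delta_3,\ \operatorname{kl}(u\|r)\le b\},$$

and $b_C(\rho)=\big(\operatorname{KL}(\rho,\pi)+\log(C/\delta)\big)/m$. We use $0^0=1$.

We say that a bound *holds* if, with probability at least $1-\delta$, it is true for all $\rho$ at once. Theorem 1 of Biggs and Guedj asserts that the following hold with $C=2m$:

$$\operatorname{kl}\big(\widehat{\boldsymbol{\mathcal E}}(\rho)\,\big\|\,\boldsymbol{\mathcal E}(\rho)\big)\le b_C(\rho),\tag{1}$$

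$$\mathcal E(\rho)\le\phi\big(\widehat{\boldsymbol{\mathcal E}}(\rho),\,b_C(\rho)\big).\tag{2}$$

Bound (1) implies (2), by taking $r=\boldsymbol{\mathcal E}(\rho)$.

**Contributions.** Section 2 gives the induction, which is a complete proof for constant means. Section 3 states the general results and Section 4 proves them. Section 5 gives the counterexample. No lemma of Biggs and Guedj, and no earlier kl moment bound, is used.

### 1.2 KL-BASED BOUNDS

The usual route to (1) is due to Maurer (2004), and was extended to vectors by Adams, Shawe-Taylor and Guedj (2024). It compares the losses with multinomial variables, writes the exponential moment as a sum over count vectors, and estimates that sum using Stirling's formula. Seldin et al. (2012) treat dependent scalar losses with a constant conditional mean. Another route uses betting and Dirichlet mixtures (Jang et al., 2023; Ryu and Wornell, 2024), again with constant means. For three categories the standard mixture costs $2m+1$, which just misses the stated constant.

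Our induction needs no estimate of a multinomial sum, no Stirling formula and no mixture. Its one-step factor is the normaliser of the last-step minimax predictor, which Takimoto and Warmuth (2000) analysed for Bernoulli sequences.

Biggs and Guedj follow the first route. The proof of their Theorem 4 takes $\mu_i$ outside an expectation over the past. This requires $\mu_i$ to be non-random, which online de-biasing does not ensure.

Their Theorem 5 then replaces unequal means by their average, appealing to Hoeffding's comparison for Bernoulli trials. That comparison does not extend to all convex functions of three counts. For $\mu_1=(\frac12,\frac12,0)$ and $\mu_2=(0,0,1)$, the convex function $-\min(n_1,n_2)$ of the counts has mean $0$, but has mean $-\frac18$ after averaging. Unequal non-random means therefore also need a new argument.

## 2 WARM UP

We first prove (1) with $C=2m$ when $\mu_i(w)=v(w)$ is non-random and the same for all $i$. This is the case for a fixed reference predictor, $\ell^\star(z_{1:i})=\ell(w^\star,z_i)$.

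**Reduction to one hypothesis.** Suppose $R(w)\ge1$ is a measurable function of $(w,S)$ with $\mathbb ER(w)\le C$ for every $w$. By Tonelli's theorem and Markov's inequality, $\mathbb E_{W\sim\pi}R(W)\le C/\delta$ with probability at least $1-\delta$. On that event, the Donsker–Varadhan inequality gives, for all $\rho$,

$$\mathbb E_{W\sim\rho}\log R(W)\le\operatorname{KL}(\rho,\pi)+\log\mathbb E_{W\sim\pi}R(W)\le m\,b_C(\rho).\tag{3}$$

Fix $w$, drop it from the notation, and put

$$N_i=\sum_{k\le i}U_k,\qquad T_i=\sum_{k\le i}\mu_k,\qquad G(n,t)=\prod_j\Big(\frac{n_j}{t_j}\Big)^{n_j},\qquad G_i=G(N_i,T_i).$$

Factors with $n_j=0$ equal $1$. Almost surely $U_{ij}=0$ whenever $\mu_{ij}=0$, so $G_i$ is finite. We have $\log G_m=m\operatorname{kl}(\widehat{\boldsymbol{\mathcal E}}(w)\|\boldsymbol{\mathcal E}(w))$, and kl is jointly convex. So by (3), **to prove (1) it suffices to show $\mathbb EG_m\le C$.**

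**Two elementary facts.** Since $N_i=\sum_jU_{ij}(N_{i-1}+\mathbf e_j)$, any convex $f$ determined by the past satisfies

$$\mathbb E_if(N_i)\le\sum_{j:\,\mu_{ij}>0}\mu_{ij}\,f(N_{i-1}+\mathbf e_j).\tag{4}$$

This applies to $G(\cdot,t)$, which is log-convex. Also, concavity of the logarithm gives, for $x\ge0$,

$$c(x):=\frac{(x+1)^{x+1}}{x^x}=\exp\Big(1+\int_x^{x+1}\log y\,dy\Big)\le e\big(x+\tfrac12\big).\tag{5}$$

Nothing so far has used the assumption on the means.

**The induction.** Now let $T_i=iv$. For $i\ge2$, (4) and (5) give

$$\frac{\mathbb E_iG_i}{G_{i-1}}\le\frac{\sum_jc(N_{i-1,j})}{c(i-1)}\le\frac{e\,(i+\frac12)}{(i-1)(1-\frac1i)^{-i}}\le\frac i{i-1}.$$

The last step uses $(1-\frac1i)^{-i}\ge e^{1+1/(2i)}\ge e(1+\frac1{2i})$. Hence $\mathbb EG_i/i$ is non-increasing.

For the base case, apply (4) at $i=3,2,1$. The factors $v_j$ cancel, and each of the 27 three-letter words contributes at most $\prod_j(k_j/3)^{k_j}$, where $k$ counts its letters. Thus

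$$\mathbb EG_3\le3\cdot1+18\cdot\tfrac4{27}+6\cdot\tfrac1{27}=\tfrac{53}9<6 .$$

Therefore $\mathbb EG_m\le2m$ for all $m\ge3$. ∎

## 3 MAIN RESULTS

**Theorem 1.** *Let $m\ge3$.*

*(a) If $\boldsymbol{\mathcal E}(w)$ is non-random for every $w$, then (1) and (2) hold with $C=\frac32(m+1)$, and hence with $C=2m$.*

*(b) For every $\ell^\star$, (1) and (2) hold with $C=2m^6$.*

*(c) For every $\ell^\star$, the following bound holds:*

$$\mathcal E(\rho)\le\phi\big(\widehat{\boldsymbol{\mathcal E}}(\rho),\,b_{2m}(\rho)\big)+e^{-4\sqrt m}.$$

The hypothesis in (a) cannot be dropped.

**Theorem 2.** *Fix $A\ge1$. For all sufficiently large even $m$, there are $\mathcal D$, $\pi$ and $\{0,1\}$-valued $\ell,\ell^\star$ such that, with probability greater than $\frac13$, some $\rho$ satisfies*

$$m\operatorname{kl}\big(\widehat{\boldsymbol{\mathcal E}}(\rho)\,\big\|\,\boldsymbol{\mathcal E}(\rho)\big)>\operatorname{KL}(\rho,\pi)+\log(Am).$$

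### 3.1 BASIC EXCESS LOSS

Part (a) contains the original statement whenever each $\mu_i(w)$ is non-random. In particular, it covers any sequence of reference predictors chosen before seeing the data.

### 3.2 ONLINE DEBIASING

Taking $A=2/\delta$ in Theorem 2 refutes (1) with $C=2m$ at every fixed $\delta\le\frac13$. Part (b) repairs the whole statement by adding $5\log(m)/m$ to $b_{2m}$. Part (c) shows that the inverted bound, which is the one evaluated in practice, is numerically almost unaffected: its extra term is below $10^{-17}$ once $m\ge100$. We do not address Biggs and Guedj's separate bound on the risk of the online estimators.

## 4 PROOFS

The three parts of Theorem 1 are proved independently. We begin with (b), which repeats the induction of Section 2.

### 4.1 ARBITRARY CONDITIONAL MEANS

*Proof of Theorem 1(b).* Let $H(n,t)=G(n,t)/\prod_j(1+mn_j)$, which is also log-convex in $n$. Put $H_i=H(N_i,T_i)$, so that $H_0=1$.

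Condition on $Z_{1:i-1}$. This fixes $n=N_{i-1}$, $T_i$, and $p_j=\mu_{ij}/T_{ij}\in[0,1]$, where $0/0=0$. Let $z=\sum_jp_jn_j$. Since $T_{i-1,j}=(1-p_j)T_{ij}$,

$$H(n,T_i)=H_{i-1}\prod_j(1-p_j)^{n_j}\le H_{i-1}e^{-z}.$$

When $\mu_{ij}>0$, (5) gives

$$\mu_{ij}\frac{H(n+\mathbf e_j,T_i)}{H(n,T_i)}=p_j\,c(n_j)\,\frac{1+mn_j}{1+m(n_j+1)}\le e\,p_j\Big(n_j+\frac1m\Big).$$

By (4) and the inequality $ey\le e^y$,

$$\mathbb E_iH_i\le H_{i-1}\,e^{-z}\,e\Big(z+\frac3m\Big)\le e^{3/m}H_{i-1}.$$

Thus $\mathbb EH_m\le e^3$. By the AM–GM inequality, $\prod_j(1+mN_{mj})\le(1+m^2/3)^3\le(4m^2/9)^3$. Therefore $\mathbb EG_m\le(4e/9)^3m^6<2m^6$. ∎

### 4.2 UNEQUAL NON-RANDOM MEANS

Let $\nu$ be the Dirichlet$(\frac12,\frac12,\frac12)$ law of Krichevsky and Trofimov (1981). We compare monomials as in Cover and Ordentlich (1996), and add mass at the vertices to bring the constant below $2m$. Modifying this prior near the boundary is an idea of Xie and Barron (2000).

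**Proposition 1.** *If $P$ is a homogeneous polynomial of degree $m$ in three variables with non-negative coefficients, then*

$$\max_{\Delta_3}P\le\tfrac34(2m+1)\int P\,d\nu+\tfrac14\sum_jP(\mathbf e_j).$$

*Proof.* The left side is subadditive and the right side is linear, so it suffices to treat $P(q)=\prod_jq_j^{k_j}$. Its maximum is $\prod_j(k_j/m)^{k_j}$, and its integral is $\prod_j(2k_j-1)!!/(2m+1)!!$. With $h(k)=(2k-1)!!/k^k$ and $h(0)=1$, this gives

$$\frac{(2m+1)\int P\,d\nu}{\max P}=\frac{h(k_1)h(k_2)h(k_3)}{h(m)}.\tag{6}$$

For a pure power, (6) equals $1$ and the claim is an equality.

Otherwise, consider $r(k)=h(k+1)/h(k)=(2k+1)/c(k)$. It is decreasing, because $(\log r)'(k)=\frac1{k+1/2}-\int_k^{k+1}\frac{dy}y<0$ by convexity. So for integers $a,b\ge1$,

$$\frac{h(a+b)}{h(a)h(b)}=\prod_{k=0}^{b-1}\frac{r(a+k)}{r(k)}\le\frac{r(1)}{r(0)}=\frac34 .$$

Hence (6) is at least $\frac43$, and the integral term alone suffices. ∎

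*Proof of Theorem 1(a).* Let $v=\boldsymbol{\mathcal E}(w)$. For $q\in\Delta_3$, put $\lambda_j=q_j/v_j$ (or $0$ if $v_j=0$), and let $P(q)=\prod_i\lambda\cdot U_i$. Weighted AM–GM gives $P(q)\ge\prod_j\lambda_j^{N_{mj}}$, so $G_m\le P(N_m/m)$.

For fixed $q$, the vector $\lambda$ is non-random and $\sum_i\lambda\cdot\mu_i=m\,\lambda\cdot v\le m$. Therefore

$$\mathbb EP(q)\le\mathbb E\prod_i(\lambda\cdot U_i)\,e^{1-\lambda\cdot\mu_i}\le1,$$

since each factor has a conditional mean of the form $ye^{1-y}\le1$. Taking expectations in Proposition 1 gives $\mathbb EG_m\le\frac34(2m+1)+\frac34=\frac32(m+1)$. ∎

### 4.3 THE INVERTED BOUND

We need one direction of the familiar dual formula for $\phi$ (compare Honda and Takemura, 2010, and Adams et al., 2024).

**Proposition 2.** *For $u\in\Delta_3$ and $0<b<\infty$, put $g(s)=e^{-b}\prod_j(s-\alpha_j)^{u_j}$ and $B(s)=s-g(s)$. Then $\inf_{s>1}B(s)\le\phi(u,b)$.*

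*Proof.* The numbers $r_j=g(s)u_j/(s-\alpha_j)$ sum to $1-B'(s)$ and satisfy $\sum_ju_j\log(u_j/r_j)=b$. If $B'(s)\ge0$, add $B'(s)$ to $r_1$. This gives $r\in\Delta_3$ with $\operatorname{kl}(u\|r)\le b$, so

$$\phi(u,b)\ge s-\sum_jr_j(s-\alpha_j)=B(s)-(s-1)B'(s).$$

If $B'$ has a zero, we are done. Otherwise $0<B'\le1$ throughout, because $B'(s)\to1-e^{-b}>0$ as $s\to\infty$. In that case let $s\downarrow1$. ∎

The next proof uses a standard betting martingale, as in Jang et al. (2023). We bound its supremum by integrating its derivative, in the spirit of Davies (1977).

*Proof of Theorem 1(c).* Fix $w$, let $x_i=\mathbb E_iX_i$ and $\kappa=e^{-4\sqrt m}$, and define, for $s>1$,

$$M(s)=\prod_{i=1}^m\frac{s-X_i}{s-x_i},\qquad D_i=\frac1{s-X_i}-\frac1{s-x_i},\qquad R=\sup_{s\ge1+\kappa}M(s).$$

Then $M'(s)=M(s)\sum_iD_i$. Each factor of $M(s)$ has conditional mean $1$, so $M(s)$ is the density of a probability law $Q_s$ for the sample.

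Under $Q_s$, the conditional mean of $D_i$ is $\mathbb E_i\big[\frac{s-X_i}{s-x_i}D_i\big]=0$. Given the past, $D_i$ lies in an interval of length $2/(s^2-1)$, so its conditional variance is at most $(s^2-1)^{-2}$. Hence $\mathbb EM'(s)=0$, and by Cauchy–Schwarz,

$$\mathbb E\,(M'(s))_-=\frac12\,\mathbb E_{Q_s}\Big|\sum_iD_i\Big|\le\frac{\sqrt m}{2(s^2-1)}.$$

Since $M(s)\to1$ as $s\to\infty$, we have $1\le R\le1+\int_{1+\kappa}^\infty(M'(s))_-\,ds$. Thus

$$\mathbb ER\le1+\frac{\sqrt m}4\log\Big(1+\frac2\kappa\Big)\le1+m+\frac{\log3}4\sqrt m\le2m .$$

Work on the event in (3), and write $u=\widehat{\boldsymbol{\mathcal E}}(\rho)$ and $b=b_{2m}(\rho)$. We may assume $b<\infty$. Concavity gives $\log(s-X_i)\ge\sum_jU_{ij}\log(s-\alpha_j)$. Applying Jensen's inequality to the denominators as well, over both $i$ and $W$, we get for all $s\ge1+\kappa$

$$b\ge\frac1m\mathbb E_{W\sim\rho}\log M(s)\ge\sum_ju_j\log(s-\alpha_j)-\log\big(s-\mathcal E(\rho)\big).$$

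This rearranges to $\mathcal E(\rho)\le B(s)$. As $g$ is increasing, $\mathcal E(\rho)\le B(s+\kappa)\le B(s)+\kappa$ for every $s>1$. Proposition 2 completes the proof. ∎

## 5 ASIDE: A COUNTEREXAMPLE FOR ONLINE DEBIASING

The construction stops twice. In the first half of the sample it waits for a rare error, which gains about $\log m$ over the KL term. In the second half it waits for a large fluctuation of a fair coin, which gains any constant. The second step is the classical device of sampling to a foregone conclusion.

*Proof of Theorem 2.* Let $d(a,t)=a\log(a/t)-a+t\ge0$. On the region $a\ge t$, this function increases in $a$, decreases in $t$, and is at least $(a-t)^2/(2a)$.

**The problem.** Write $m=2n$. Let $\mathcal W$ be the circle $\mathbb R/\mathbb Z$, with $\pi$ uniform. An example is $Z=(J,Y)$, where $Y$ is uniform on the circle and, independently,

$$\mathbb P(J=0)=\tfrac12,\qquad\mathbb P(J=j)=\tfrac1m\quad(1\le j\le n).$$

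Let $I(Z)$ be empty if $J=0$, and otherwise the arc of length $\varepsilon_J=2^{J-n}$ starting at $Y$. Set $\ell(w,z)=\mathbf 1\{w\in I(z)\}$.

**The de-biasing function.** Extend the sample to an infinite i.i.d. sequence. Let $\tau$ be the first $i\le n$ with $J_i=i$, or $\infty$ if there is none. Let $K_k$ count the zeros among $J_{n+1},\dots,J_{n+k}$, and let $\sigma$ be the first $k$ with

$$K_k\ge k/2+3\qquad\text{and}\qquad d(K_k,\,k/2+3)\ge\log(2eA).$$

By the law of the iterated logarithm, $\limsup_k(K_k-k/2)/\sqrt k=\infty$ almost surely. The lower bound on $d$ then shows that $\sigma$ is almost surely finite. Its law does not depend on $m$, so

$$\mathbb P(\tau\le n,\ \sigma\le n)=\big(1-(1-\tfrac1m)^n\big)\,\mathbb P(\sigma\le n)\longrightarrow1-e^{-1/2}>\tfrac13 .$$

Set $\ell^\star(Z_{1:i})=0$ if $i=\tau$, or if $n<i\le n+\sigma$ and $J_i=0$. Set it to $1$ otherwise. This depends only on $Z_{1:i}$.

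**The violation.** Suppose $\tau,\sigma\le n$. Take $\rho$ uniform on $I(Z_\tau)$, so that $\operatorname{KL}(\rho,\pi)=\log(1/\varepsilon_\tau)$. Put $a=m\widehat{\boldsymbol{\mathcal E}}(\rho)$ and $t=m\boldsymbol{\mathcal E}(\rho)$.

The first category requires $\ell=1$ and $\ell^\star=0$. For each fixed $w$, its conditional probability is $\varepsilon_i/m$ at steps $i\le\tau$ and zero afterwards. Hence

$$a_1=1,\qquad t_1=\sum_{i\le\tau}\frac{\varepsilon_i}m<\frac{2\varepsilon_\tau}m .$$

The third category, $\ell=\ell^\star$, occurs at every zero counted by $K_\sigma$. It requires $\ell=1$ or $\ell^\star=0$. Summing the conditional probabilities of these two events gives

$$a_3\ge K_\sigma,\qquad t_3\le\sum_{j=1}^n\varepsilon_j+\frac nm+\frac\sigma2\le\frac\sigma2+3 .$$

Both $a$ and $t$ sum to $m$, so

$$m\operatorname{kl}\big(\widehat{\boldsymbol{\mathcal E}}(\rho)\,\big\|\,\boldsymbol{\mathcal E}(\rho)\big)=\sum_jd(a_j,t_j)>\Big(\log\frac m{2\varepsilon_\tau}-1\Big)+\log(2eA)=\operatorname{KL}(\rho,\pi)+\log(Am).$$

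This proves the theorem. ∎

## 6 SUMMARY

For a fixed reference predictor, the bound of Biggs and Guedj follows from two observations: $\mathbb EG_i/i$ is non-increasing, and $\mathbb EG_3<6$. The constant $2m$ remains valid for all non-random conditional means, but fails for general online de-biasing. There, the same induction gives $2m^6$, and the inverted bound keeps $2m$ up to an error of $e^{-4\sqrt m}$.

We do not claim that the exponent 6 is optimal. The counterexample needs very large $m$ and concerns only (1). We leave open whether the additive error in Theorem 1(c) can be removed.
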